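# Improved testing inference in mixed linear models with many fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett-corrected tests on the fixed effects of a mixed linear model have size error $O(N^{-2})$, where $N$ is the number of experimental units, provided that the number of fixed effects stays bounded. We remove this proviso and improve the rate. We first obtain a closed-form correction whose size error is $O(p/N^2)$ when $p$ restrictions are tested. The bound is uniform in the design and in the number of nuisance fixed effects, allows $p$ to be proportional to $N$, and covers nonlinear covariance structures. We then give a recursion that reduces the error below any power of $N$, and down to $\exp(-a\sqrt N)$, with the same uniformity. The new tests have the limiting power of the known-covariance test whenever $p=o(N)$. When $p$ is proportional to $N$, the tests of Melo, Ferrari and Cribari-Neto (2009) can reject a true hypothesis with probability tending to one, and the Kenward–Roger test can also have the wrong limiting size.

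*Key words:* Bartlett correction, Fixed effects, Many restrictions, Mixed linear models, Restricted maximum likelihood.

## 1. Introduction

Tests on the fixed effects of a mixed linear model rely on an estimated covariance matrix, and their $\chi^2$ approximations ignore the estimation error. With $N$ experimental units, the resulting size error is of order $N^{-1}$. In regular problems of fixed dimension, a Bartlett correction reduces it to order $N^{-2}$ (Barndorff-Nielsen and Hall, 1988).

Zucker et al. (2000) computed this correction for a single fixed effect, both for the likelihood ratio statistic and for its Cox and Reid (1987) modification. Melo et al. (2009) treated several fixed effects and nonlinear covariance structures. Related corrections for Wald, score and likelihood ratio tests are due to Rothenberg (1984) and Kojima and Kubokawa (2013). The $F$ approximation of Kenward and Roger (1997, 2009) is widely used in practice. All of these are derived with the number $n$ of fixed effects and the number $p$ of restrictions held fixed, and they address only the error term of order $N^{-1}$.

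Models with treatment-by-centre interactions or unit-specific coefficients have many fixed effects, and Bartlett corrections are known to break down in other normal-theory problems of growing dimension (He et al., 2021). For regressions with independent errors, Calhoun (2011), Anatolyev (2012) and Anatolyev and Sølvsten (2023) give tests that are valid to first order when $p$ and $n$ are proportional to the sample size. For mixed models, Bradic et al. (2020) obtain first-order tests under sparsity, and Ekvall and Bottai (2025) obtain uniform first-order approximations for score statistics. We know of no higher-order result for fixed effects tests in mixed linear models that is uniform in $p$ and $n$.

Our goal is to supply one. Theorem 1 gives a correction, expressed through traces, with size error $O(p/N^2)$. For bounded $p$ this is the rate of Melo et al. (2009), now valid with $n$ proportional to $N$. Theorem 2 improves the rate to every order, and Theorem 3 gives the power.

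Several ideas are borrowed. Critical values that depend on estimated variances go back to Welch (1947) and James (1951). As in Rothenberg (1984), we exploit the independence between the generalized least squares estimator and the residuals. Our recursion is a Newton version of iterated calibration (Beran, 1988; Hall and Martin, 1988); see Schäfer (2024) for a growing number of bootstrap iterations in bias reduction. Like Koltchinskii and Zhilova (2021), we treat an estimator as a smooth random function of the true parameter.

Section 2 describes the model and the assumptions. Section 3 presents the tests, Section 4 compares them with existing ones, and Section 5 concludes. The proofs of the theorems are in three appendices.

## 2. Mixed linear models

We consider the marginal form of the model,
$$Y\sim\mathcal N_T(X\beta,\Sigma(\omega)),$$
where $X$ is a known $T\times n$ matrix of rank $n$ and $\omega$ has fixed dimension $d$. The model of Melo et al. (2009) corresponds to $\Sigma=Z\{I_N\otimes G(\varrho)\}Z^\top+\sigma^2I_T$ and $\omega=(\varrho^\top,\sigma^2)^\top$. We test $\mathcal H_0:\psi=\psi^{(0)}$ at a fixed level $\alpha\in(0,1)$, where $\psi$ consists of the first $p$ components of $\beta$.

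Let $L=L(\omega)$ consist of the first $p$ rows of $(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}$, and put
$$S=L\Sigma L^\top,\qquad Q=L^\top S^{-1}L,\qquad P=\Sigma^{-1}-\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}.$$
If $\omega$ were known, the likelihood ratio statistic would be
$$W(\omega)=(LY-\psi^{(0)})^\top S^{-1}(LY-\psi^{(0)}).$$
We evaluate it at the restricted maximum likelihood estimator $\hat\omega$. This is a maximizer of
$$\ell(\omega)=-\tfrac12\{\log|\Sigma|+\log|X^\top\Sigma^{-1}X|+Y^\top PY\}$$
over a compact convex set $\Theta\subset\mathbb R^d$, chosen as a measurable function of the least squares residuals.

Fix $\rho\in(0,1]$, $K\ge1$ and $\omega_*\in\Theta$, and write $\Sigma_*=\Sigma(\omega_*)$ and $P_*=P(\omega_*)$. The true $\omega$ belongs to the set $\Omega$ of points at distance at least $\rho$ from $\mathbb R^d\setminus\Theta$. We write $\Theta^r$ and $\Omega^r$ for open $r$-neighbourhoods in $\mathbb C^d$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We assume the following for some $N\ge1$.

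**(A1)** On $\Theta$, $\Sigma(\omega)\ge K^{-1}\Sigma_*>0$. The function $\Sigma$ extends holomorphically to $\Theta^\rho$, where $\|\Sigma_*^{-1/2}\Sigma(\omega)\Sigma_*^{-1/2}\|\le K$.

**(A2)** There is a real symmetric matrix $\Lambda\ge\sqrt N I_d$ such that
$$K^{-1}|\Lambda(\omega-\omega')|\le\|P_*^{1/2}\{\Sigma(\omega)-\Sigma(\omega')\}P_*^{1/2}\|_F\le K|\Lambda(\omega-\omega')|.$$
The lower bound is required on $\Theta$ and the upper bound on $\Theta^\rho$.

**(A3)** $1\le p\le KN$.

Thus $N$ measures the information about $\omega$ in the residuals. There is no other condition on $X$, $n$ or $T$; in particular, leverages need not be small. Throughout, $C$ and $a$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $d,\Theta,\rho,K$ and $\alpha$. Two classes of models illustrate the assumptions.

*Repeated measures.* Let $\Sigma$ have $N$ diagonal blocks of bounded size that are holomorphic and uniformly bounded on $\Theta^{2\rho}$ and uniformly positive definite on $\Theta$. Autoregressive errors are allowed. Suppose that $\|\Sigma(\omega)-\Sigma(\omega')\|_F^2\ge aN|\omega-\omega'|^2$ on $\Theta$. Then (A1)–(A3) hold with $\Lambda=\sqrt NI_d$ for every $X$ such that $n/N$ is below a positive constant. Indeed, $\Sigma_*^{1/2}P_*\Sigma_*^{1/2}$ is a projection of corank $n$, and compressing a matrix by it reduces the squared Frobenius norm by at most $2n$ times the squared operator norm. Since only $\Sigma$ has to be positive definite on $\Theta$, the true $G$ may be singular, provided that its estimate is allowed to be indefinite.

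*Variance components.* Let $\Sigma=\sum_j\omega_jV_j$, with $V_j\ge0$, $\sum_jV_j>0$ and $\Theta\subset(0,\infty)^d$. Then (A1) holds, and so does (A2) with $\Lambda^2=\{\operatorname{tr}(P_*V_iP_*V_j)\}$ and $N$ the smallest eigenvalue of this matrix. This covers crossed random effects and units of unbounded size.

## 3. Improved tests

### 3.1. A closed-form correction

Let $\Sigma_i$ and $\Sigma_{ij}$ be the partial derivatives of $\Sigma$. Define
$$J=\{\tfrac12\operatorname{tr}(P\Sigma_iP\Sigma_j)\},\qquad g=\{p^{-1}\operatorname{tr}(Q\Sigma_i)\},\qquad v=J^{-1}g,\qquad \Sigma_v=\sum_iv_i\Sigma_i,$$
the scalars
$$b=g^\top v,\qquad \lambda=1+pb/2,\qquad k=\operatorname{tr}\{(P\Sigma_v)^3\},$$
and the $d\times d$ matrices
$$B=\{p^{-1}\operatorname{tr}(Q\Sigma_iP\Sigma_j)\},\qquad R=\{p^{-1}\operatorname{tr}(Q\Sigma_iQ\Sigma_j)\},\qquad R_0=R-gg^\top,$$
$$M=\{p^{-1}\operatorname{tr}(Q\Sigma_{ij})-\tfrac12\operatorname{tr}(P\Sigma_vP\Sigma_{ij})\}.$$
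Let $x$ and $z$ be the upper $\alpha$ points of $\chi^2_p$ and $\mathcal N(0,1)$. Put
$$q(b)=\Big(\frac xp-1\Big)(\sqrt\lambda-1)-\frac{z^2-1}{3p}\Big(2\sqrt\lambda+\frac1\lambda-3\Big)$$
and
$$\begin{aligned}c(\omega)={}&q(b)+\operatorname{tr}\Big[J^{-1}\Big\{2B+\frac{R-M}2+\frac{xR_0}{2(p+2)}\Big\}\Big]\\&+\frac p{2\lambda}\Big\{\frac{2z^2+1}6k+\frac{z^2+1}2v^\top Mv-v^\top(2B+R)v-\frac{z^2-1}2b^2\Big\}.\end{aligned}\tag{1}$$
The corrected statistic is
$$W^*=W(\hat\omega)\exp\{-c(\hat\omega)\},$$
and $\mathcal H_0$ is rejected when $W^*>x$.

**Theorem 1.** *Under (A1)–(A3) and $\mathcal H_0$, for all values of the nuisance fixed effects,*
$$\sup_{\omega\in\Omega}|\Pr\nolimits_\omega(W^*>x)-\alpha|\le C\,\frac p{N^2}.$$

The error is therefore $O(N^{-2})$ for bounded $p$, and it is still $O(N^{-1})$ when $p$ is proportional to $N$. Formula (1) requires only $X$, $\Sigma$ and two derivatives of $\Sigma$, as do the corrections of Melo et al. (2009). For linear covariance structures, $M=0$. Since $c(\hat\omega)$ does not involve $\psi^{(0)}$, inverting the test gives a confidence ellipsoid with the same error.

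For bounded $p$, the second line of (1) is $O(N^{-2})$, and so is $q(b)-b(x-p)/4$. A fixed-dimension expansion to order $N^{-1}$ does not detect these terms, but they are needed when $p$ is large.

### 3.2. Corrections of higher order

For $\omega\in\Theta$, let $f(\omega)$ be the null density of $\log W^*$ at $\log x$. It is finite and positive. Starting from $c_0=c$, define
$$\alpha_j(\omega)=\Pr\nolimits_\omega\{W(\hat\omega)e^{-c_j(\hat\omega)}>x\},\qquad c_{j+1}(\omega)=c_j(\omega)+\frac{\alpha_j(\omega)-\alpha}{f(\omega)},\tag{2}$$
with probabilities computed under $\mathcal H_0$. The functions $c_j$ depend on the design but not on the data. From now on,
$$\eta=\sqrt p/N,$$
so that $N^{-1}\le\eta\le CN^{-1/2}$ and the bound in Theorem 1 is $C\eta^2$.

**Theorem 2.** *Assume (A1)–(A3). For every $j\ge1$, with $l=j+\log N$ and $C$ not depending on $j$,*
$$\sup_{\omega\in\Omega}|\alpha_j(\omega)-\alpha|\le\eta^2\{C(l\eta+l^2/N)\}^j.\tag{3}$$
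*Moreover, if $N\ge C$ and $1\le j\le a\sqrt N$, then $\sup_\Omega|\alpha_j-\alpha|\le\eta^2e^{-j}$ and $\sup_\Omega|c_j-c|\le C/N$.*

For bounded $p$ and fixed $j$, the error is $O\{N^{-2-j}(\log N)^{2j}\}$, so a single step already improves on the Bartlett rate. With $j=\lfloor a\sqrt N\rfloor$, the error is $O(e^{-a\sqrt N})$ for all $p\le KN$.

### 3.3. Power

Let $\gamma=(\psi-\psi^{(0)})^\top S(\omega)^{-1}(\psi-\psi^{(0)})$. The test that uses the true $\omega$ has power $\Pr\{\chi^2_p(\gamma)>x\}$, where $\chi_p^2(\gamma)$ has noncentrality $\gamma$.

**Theorem 3.** *Assume (A1)–(A3). As $N\to\infty$, the test based on $c_j$ has power*
$$\Pr\{\chi^2_p(\gamma/\sqrt\lambda)>x\}+o(1),$$
*uniformly in $0\le j\le a\sqrt N$, $\omega\in\Omega$, $\beta$, $X$ and $p$.*

Since $\lambda=1+O(p/N)$, no limiting power is lost when $p=o(N)$. Otherwise the noncentrality is divided by a bounded factor. In the ordinary linear model $\lambda=1+p/(T-n)$, and the formula is the limiting power of the exact $F$ test.

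## 4. Comparison with existing tests

Consider $N$ units, each observed twice, with a random intercept of variance $\omega_1$. The normalized sums and differences within units are independent, with variances $\theta_1=\sigma^2+2\omega_1$ and $\theta_2=\sigma^2$. For the existing tests, likelihoods are maximized over $\theta_1,\theta_2>0$. All designs in this section satisfy (A1)–(A3).

Suppose first that the $n\le N/2$ covariates are constant within units. Under $\mathcal H_0$, the logarithm of the ratio of the restricted to the unrestricted between-unit residual sum of squares is
$$\mathcal L=\log(1+\chi^2_p/\chi^2_{N-n}),$$
with independent chi-squares. The likelihood ratio statistic is $LR=N\mathcal L$. The determinant of the observed nuisance information is proportional to $\hat\theta_1(\psi)^{-(n-p+2)}$, so the Cox–Reid statistic is $LR_{CR}=(N-n+p-2)\mathcal L$. For fixed $n$ and $p$, expanding the digamma function gives
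$$\mathrm E\mathcal L=\frac pN\Big\{1+\frac{2n-p+2}{2N}+O(N^{-2})\Big\}.$$
The Bartlett-corrected statistics are therefore
$$LR^*=\frac{LR}{1+(2n-p+2)/(2N)},\qquad LR^*_{CR}=\frac{LR_{CR}}{1+(p-2)/(2N)}.\tag{4}$$
In this example, the matrix formulas in the arXiv version of Melo et al. (2009) give denominators smaller than those in (4) by $(p-1)/(2N)$. We use (4); the smaller denominators would only increase the rejection rates below.

**Proposition 1.** *(a) If $p=2$, the size of the $LR^*$ test is exactly $\alpha^{1-n^2/N^2}$. (b) If $n=p\le N/2$ and $p/N^{4/5}\to\infty$, the sizes of the $LR$, $LR^*$, $LR_{CR}$ and $LR^*_{CR}$ tests all tend to one.*

*Proof.* When $p=2$, we have $\Pr(\mathcal L>t)=e^{-(N-n)t/2}$ and $\alpha=e^{-x/2}$, which gives (a). For (b), let $y=p/N$. Then $\mathcal L=-\log(1-y)+O_P(\sqrt p/N)$, and each statistic is at least $\{N-O(1)\}\mathcal L/(1+y/2)$. Since $-\log(1-y)\ge y+y^2/2+y^3/3$, each is at least $p+py^2/4+O_P(\sqrt p)$. Finally, $x=p+O(\sqrt p)$ and $\sqrt p\,y^2\to\infty$. ∎

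Now take $N/2$ covariates that are constant within units and $N/2$ that sum to zero within each unit, and test all $p=N$ coefficients. Then $W(\hat\omega)/p$ is the average of two independent $F_{N/2,N/2}$ variables, so
$$(p/2)^{1/2}\{W(\hat\omega)/p-1\}\to\mathcal N(0,2).$$
The covariance adjustment of Kenward and Roger (1997) vanishes here, and their scale factor is $1+O(1/p)$. In their notation, $A_1=2N$, $A_2=4$, $B\to1$ and $c_1,c_2,c_3\to1/4$. Their denominator degrees of freedom $m$ therefore satisfy
$$1+\frac pm=\frac{1+c_1B}{(1-c_2B)^2(1-c_3B)}+o(1)\to\frac{80}{27}.$$
The standardized $F_{p,m}$ reference distribution thus has limiting variance $80/27$ rather than $2$. The size of their test tends to $1-\Phi(z\sqrt{40/27})$, where $\Phi$ is the standard normal distribution function. This is about 2.3% at the nominal 5% level.

By Theorem 1, the size error of $W^*$ is $O(N^{-2})$ in the setting of Proposition 1(a), and $O(N^{-1})$ in the other two settings.

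## 5. Concluding remarks

The tests proposed here extend the accuracy of Bartlett-corrected tests in mixed linear models in two ways. The numbers of tested and nuisance fixed effects may be proportional to the number of units, and the size error can be made smaller than any power of $N$.

The correction is applied to $W(\hat\omega)$ rather than to the profile likelihood ratio, and it depends on the nominal level. The results require normality, an analytic covariance function and fixed $d$. The constants are not evaluated numerically. Theorem 2 concerns the exact recursion (2), so the error of any numerical integration must be controlled separately. We do not claim that the exponent $\sqrt N$ is optimal.

## Appendix A. Proof of Theorem 1

We take $N$ large, since otherwise Theorem 1 and (3) follow by enlarging $C$.

### A.1. Canonical form

A linear change of $\psi$ leaves $W$, $P$ and $Q$ unchanged, so we assume $S(\omega_*)=I$. Choose a $(T-n)\times T$ matrix $\Gamma$ with $\Gamma X=0$ and $\Gamma\Sigma_*\Gamma^\top=I$. Put
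$$U=\Gamma Y,\qquad V=L(\omega_*)Y-\psi^{(0)},\qquad A=\operatorname{var}U,\qquad D=\operatorname{cov}(V,U)A^{-1}.$$
Then $P=\Gamma^\top A^{-1}\Gamma$, $L=L(\omega_*)-D\Gamma$ and $S=\operatorname{var}(V-DU)$. Up to a constant, $\ell$ is the log-likelihood of $U$. Under $\mathcal H_0$ we may write, for all $\omega$ at once,
$$U=A(\omega)^{1/2}\varepsilon,\qquad V=D(\omega)U+S(\omega)^{1/2}\varepsilon',$$
with independent standard normal vectors $\varepsilon$ and $\varepsilon'$. Direct differentiation gives
$$\partial_iP=-P\Sigma_iP,\qquad \partial_iL=-(\partial_iD)\Gamma=-L\Sigma_iP,\qquad \partial_iS=L\Sigma_iL^\top.\tag{A.1}$$

The covariance matrix of $(U,V)$ is a compression of $\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}$. Its eigenvalues lie in $[K^{-1},K]$ on $\Theta$, and it is Lipschitz on $\Theta^{\rho/2}$ by Cauchy's inequality. Hence $A^{\pm1/2}$, $S^{\pm1/2}$ and $D$ are holomorphic and bounded in operator norm on some $\Theta^{\rho_1}$. We decrease $\rho_1$ when needed. By (A2) and Cauchy's inequality, the directional derivatives of $A$ satisfy
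$$\|A'[u]\|_F\le C|\Lambda u|,\qquad \|A''[u,u']\|_F\le C|\Lambda u||u'|,\qquad \|A'[u]\|\le C|u|\le \frac{C|\Lambda u|}{\sqrt N}.\tag{A.2}$$

The matrix $\mathcal I=\Lambda^{-1}J\Lambda^{-1}$ is bounded, and (A2) gives $\mathcal I\ge aI$ on $\Theta$. So $\mathcal I^{-1}$ is bounded on $\Theta^{\rho_1}$. The entries of $g$, $B$ and $R$, and the numbers $p^{-1}\operatorname{tr}(Q\Sigma_{ij})$, are normalized traces of bounded $p\times p$ matrices. It follows that $|\Lambda v|=O(N^{-1/2})$. By (A.2), $\|\Lambda^{-1}M'\Lambda^{-1}\|=O(N^{-1})$ for each $M'\in\{B,R,R_0,M\}$. Therefore
$$b,\ |v|,\ \operatorname{tr}(J^{-1}M')=O(N^{-1}),\qquad k,\ v^\top M'v=O(N^{-2}).\tag{A.3}$$
As $\lambda$ is bounded and is at least one on $\Theta$, we may assume $\operatorname{Re}\lambda\ge1/2$. Since $x=p+O(\sqrt p)$, the function $c$ is holomorphic on $\Theta^{\rho_1}$, with
$$c-q(b)=O(N^{-1}),\qquad c=O(\eta).\tag{A.4}$$
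By Cauchy's inequality, these bounds also hold for derivatives of any fixed order.

### A.2. The estimator

Call $\varepsilon^\top\Xi\varepsilon-\operatorname{tr}\Xi$ a *standard form* if $\Xi$ is symmetric, $\|\Xi\|_F\le C$ and $\|\Xi\|\le CN^{-1/2}$.

**Lemma 1.** *There are constants $\rho_2,a_0>0$, a random variable $\xi\ge1$ and an event $\mathcal E$, the last two determined by $\varepsilon$ and not depending on $\omega$, with the following properties.*

*(i) Each moment of $\xi$ is bounded, $\Pr(\mathcal E^c)\le Ce^{-aN}$ and $\mathrm E(1_{\mathcal E}e^{a_0\xi^2})\le C$. On $\mathcal E$, $\xi\le a_1\sqrt N$, where the constant $a_1$ can be chosen as small as needed.*

*(ii) For $\theta,\omega\in\Theta^{2\rho_2}$, the quantity $|D(\theta)A(\omega)^{1/2}\varepsilon|$ is at most $\sqrt p\,\xi$. On $\mathcal E$ it is also at most $C\sqrt N$.*

*(iii) On $\mathcal E$ there is a holomorphic function $h$ on $\Omega^{\rho_2}$ such that $|h|\le C_1\xi/\sqrt N$ and $\hat\omega=\omega+h(\omega)$ for real $\omega$. Moreover,*
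$$h=h_1+h_2+h_3+O(\xi^4N^{-2}),$$
*where $N^{i/2}h_i$ is a homogeneous polynomial of degree $i$, with bounded coefficients, in a bounded number of standard forms.*

*(iv) For real $\omega$, $h_1=J^{-1}\nabla\ell(\omega)$ and*
$$(Jh_2)_r=\sum_i\vartheta_{ri}h_{1i}-\tfrac14\sum_{i,j}\operatorname{tr}(P\Sigma_rP\Sigma_{ij})h_{1i}h_{1j},$$
*where the $\vartheta_{ri}$ are linear combinations of those standard forms and are uncorrelated with $h_1$.*

*Proof.* Let $e_i$ be the coordinate vectors and put $\Psi_i=\tfrac12A^{-1}A'[\Lambda^{-1}e_i]A^{-1}$. When $U=A(\omega)^{1/2}\varepsilon$,
$$\Lambda^{-1}\nabla\ell(\theta)=\mu(\theta,\omega)+\zeta(\theta,\omega),\qquad \mu_i=\operatorname{tr}[\Psi_i(\theta)\{A(\omega)-A(\theta)\}],$$
where $\zeta_i$ is the standard form with matrix $A(\omega)^{1/2}\Psi_i(\theta)A(\omega)^{1/2}$.

Take $\rho_2=\rho_1/4$. Let $\xi_0$ and $\xi_1$ be the suprema of $|\zeta(\theta,\omega)|$ and $|D(\theta)A(\omega)^{1/2}\varepsilon|$ over $\theta,\omega\in\Theta^{2\rho_2}$. At each point of $\Theta^{\rho_1}\times\Theta^{\rho_1}$, the moment generating function of a normal quadratic form gives
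$$\mathrm Ee^{s|\zeta|}\le Ce^{Cs^2}\quad(0\le s\le a\sqrt N),\qquad \mathrm E\exp(a|DA^{1/2}\varepsilon|^2)\le e^p.$$
By the mean value inequality for holomorphic functions, each supremum is at most $C$ times the corresponding average over $\Theta^{\rho_1}\times\Theta^{\rho_1}$. Jensen's inequality then gives the same bounds, with other constants, for $\xi_0$ and $\xi_1$. It also gives $\mathrm E\exp(a\xi_1^2/p)\le e$. Put
$$\xi=1+\xi_0+\xi_1/\sqrt p,\qquad \mathcal E=\{\xi\le a_1\sqrt N,\ \xi_1\le C\sqrt N\},$$
with $C$ large. Then $\xi$ has a bounded exponential moment, and $\Pr(\xi>t)\le Ce^{-at^2}$ for $t\le\sqrt N$. Together with (A3), this proves (i) and (ii).

Write $\theta=\omega+\Lambda^{-1}y$. By (A2), (A.2) and Cauchy's inequality,
$$\partial\mu/\partial y=-\mathcal I(\omega)+O(|y|/\sqrt N),\qquad \partial\zeta/\partial y=O(\xi/\sqrt N).$$
Choose $a_2$ small, and then $a_1$ smaller. On $\mathcal E$, the map $y\mapsto y+\mathcal I(\omega)^{-1}(\mu+\zeta)$ sends the ball $|y|\le a_2\sqrt N$ into itself and has Lipschitz constant at most $1/2$. Its unique fixed point satisfies $|y|\le C\xi$. It is holomorphic in $\omega$, being a uniform limit of iterates. Set $h=\Lambda^{-1}y$.

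For real $\omega$ and $\theta\in\Theta$, the Kullback–Leibler divergence between the two laws of $U$ is at least $a\|A(\theta)-A(\omega)\|_F^2$. Integrating $\zeta$ along the segment from $\omega$ to $\theta$ therefore gives
$$\ell(\theta)-\ell(\omega)\le\xi|\Lambda(\theta-\omega)|-a|\Lambda(\theta-\omega)|^2.$$
Thus $|\Lambda(\hat\omega-\omega)|\le C\xi$. On $\mathcal E$, $\hat\omega$ is then an interior point of $\Theta$ whose $y$ lies in the ball above, so $\hat\omega=\omega+h$.

Next put $\tilde y=y/\sqrt N$ and divide the score equation by $\sqrt N$. The function $\mu/\sqrt N$ is holomorphic and bounded on a fixed ball in $\tilde y$. It vanishes at zero, where its derivative is $-\mathcal I$. The Taylor coefficients of $\zeta$ in $\tilde y$ are standard forms of size $O(\xi)$. Expanding $\mu$ to third order and $\zeta$ to second order, and substituting successively, proves (iii).

For (iv), write $\bar A(h)=A(\omega)^{-1/2}A(\omega+h)A(\omega)^{-1/2}$, with derivatives $\bar A_i$ and $\bar A_{ij}$ at zero. The $r$th component of the score is
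$$\tfrac12\operatorname{tr}\Big[\Big(\bar A_r+\sum_ih^{(i)}\Psi_{ri}+\cdots\Big)\{\varepsilon\varepsilon^\top-\bar A(h)\}\Big],$$
where $h^{(i)}$ are the coordinates of $h$ and the $\Psi_{ri}$ are symmetric and nonrandom. Collecting terms of degrees one and two gives (iv), with
$$\vartheta_{ri}=\tfrac12\operatorname{tr}\Big\{\Psi_{ri}\Big(\varepsilon\varepsilon^\top-I-\sum_jh_{1j}\bar A_j\Big)\Big\}.$$
This is uncorrelated with the score, because $\operatorname{cov}(\varepsilon^\top\Psi_{ri}\varepsilon,\partial_j\ell)=\operatorname{tr}(\Psi_{ri}\bar A_j)$ and $\operatorname{cov}(h_1,\nabla\ell)=I$. ∎

### A.3. Three approximations

The first approximation uses Gaussian integration by parts and Slepian's interpolation.

**Lemma 2.** *Let $\zeta$ be a vector of a bounded number of real standard forms, and let $\zeta^\circ$ be centred normal with the same covariance. Let $t$ be a linear form in $\zeta$ with coefficients $O(N^{-1/2})$, and let $t^\circ$ be the same form in $\zeta^\circ$. Suppose that $|\varphi^{(r)}|\le Cp^{r/2}$ for $0\le r\le6$.*

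*(a) We have $\mathrm E\varphi(t)=\mathrm E\varphi(t^\circ)+\frac16\mathrm E(t^3)\,\mathrm E\varphi'''(t^\circ)+O(\eta^2)$.*

*(b) Let $m=1$, or $m=\varepsilon^\top\Xi_0\varepsilon$ with $\Xi_0$ symmetric and $\|\Xi_0\|_1\le C$. If $\pi_i$ is a homogeneous polynomial of degree $i$ with bounded coefficients, then*
$$\mathrm E\{m\pi_2(\zeta)\varphi(t)\}=\mathrm E(m)\,\mathrm E\{\pi_2(\zeta^\circ)\varphi(t^\circ)\}+O(\eta),\qquad N^{-1/2}\mathrm E\{m\pi_3(\zeta)\varphi(t)\}=O(\eta).$$

*Proof.* Let $\Xi_i$ be the matrix of $\zeta_i$. For any matrix $\Xi$ and any smooth $\chi$ whose derivatives grow polynomially, integration by parts gives
$$\mathrm E\{(\varepsilon^\top\Xi\varepsilon-\operatorname{tr}\Xi)\chi(\zeta)\}=2\sum_i\mathrm E\{\varepsilon^\top\Xi\Xi_i\varepsilon\,\partial_i\chi(\zeta)\}.\tag{A.5}$$
Take $\zeta^\circ$ independent of $\varepsilon$, and put $\zeta(s)=\sqrt s\,\zeta+\sqrt{1-s}\,\zeta^\circ$. Apply (A.5) twice and integrate by parts once in $\zeta^\circ$, whose covariances are $2\operatorname{tr}(\Xi_i\Xi_j)$. This yields
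$$\frac d{ds}\mathrm E\chi(\zeta(s))=2\sqrt s\sum_{i,j,r}\mathrm E\{\varepsilon^\top\Xi_i\Xi_j\Xi_r\varepsilon\,\partial_{ijr}\chi(\zeta(s))\}.\tag{A.6}$$
The $L^2$ norm of $\varepsilon^\top\Xi\varepsilon$ is at most $\sqrt3\|\Xi\|_1$. A product of $r\ge2$ matrices of standard forms has trace norm $O(N^{1-r/2})$. Hence, if $\chi$ and its first three derivatives are bounded by a fixed polynomial,
$$\mathrm E\{m\chi(\zeta)\}=\mathrm E(m)\,\mathrm E\chi(\zeta^\circ)+O(N^{-1/2}).\tag{A.7}$$

For (a), take the single form $\zeta=\sqrt N\,t$, with matrix $\Xi$, and $\chi(\zeta)=\varphi(\zeta/\sqrt N)$. The derivatives of $\chi$ of orders four to six are $O(p^2/N^2)$. By (A.5), and by (A.6) applied to $\chi'''$, the right side of (A.6) equals
$$2\sqrt s\operatorname{tr}(\Xi^3)\,\mathrm E\chi'''(\zeta^\circ)+O(p^2/N^3).$$
Integrate over $s$, and use $\mathrm E\zeta^3=8\operatorname{tr}\Xi^3$ and $p^2/N^3\le K\eta^2$.

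For (b), split $\varphi(t)$ into $\varphi(0)$ and $\varphi(t)-\varphi(0)$. The second part and its first three derivatives in $\zeta$ are $O\{\sqrt{p/N}(1+|\zeta|)\}$. It contributes an error $O(\sqrt{p/N}\,N^{-1/2})=O(\eta)$, by (A.7) in the first formula and directly in the second. For the constant part, use $\operatorname{cov}(\varepsilon^\top\Xi_0\varepsilon,\zeta_i\zeta_j)=8\operatorname{tr}(\Xi_0\Xi_i\Xi_j)=O(N^{-1})$ in the first formula. In the second, use (A.7) and $\mathrm E\pi_3(\zeta^\circ)=0$. ∎

Let $F(t)=\Pr(\chi^2_p\le xe^t)$. Let $\Delta_j(t)$ be its $j$th forward difference in the degrees of freedom, with step two and $x$ fixed. Taking differences of the Mellin transform $2^s\Gamma(p/2+s)/\Gamma(p/2)$ gives
$$\Delta_1=-\frac{2F'}p,\qquad \Delta_2=\frac{4(F''+F')}{p(p+2)},\qquad \Delta_3=-\frac{8(F'''+3F''+2F')}{p(p+2)(p+4)}.\tag{A.8}$$

**Lemma 3.** *Let $y\sim\mathcal N_p(\delta,I+H)$, where $\operatorname{tr}H=0$, $\|H\|\le\min(\frac12,C\xi/\sqrt N)$ and $|\delta|^2\le C\xi^4p/N$ for a number $\xi\ge1$. Then, uniformly in $t$,*
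$$\begin{aligned}\Pr(|y|^2\le xe^t)={}&F(t)+\tfrac12|\delta|^2\Delta_1(t)+\big(\tfrac14\operatorname{tr}H^2+\tfrac12\delta^\top H\delta\big)\Delta_2(t)\\&+\tfrac16\operatorname{tr}(H^3)\Delta_3(t)+O(\xi^8\eta^2).\end{aligned}$$

*Proof.* Put $w=2iu/(1-2iu)$. The characteristic function of $|y|^2$ at $u$ is $(1-2iu)^{-p/2}e^\chi$, where
$$\chi=\sum_{j\ge2}\frac{w^j\operatorname{tr}H^j}{2j}+\frac12\sum_{j\ge1}w^j\delta^\top H^{j-1}\delta.$$
We have $\operatorname{Re}w=-|w|^2$ and $1-|w|^2=(1+4u^2)^{-1}$. Since $\|H\|\le1/2$, the second sum has nonpositive real part, and the first has modulus at most $p|w|^2/8$. Therefore
$$|1-2iu|^{-p/2}\,|e^\chi-1-\chi|\le(1+4u^2)^{-p/8}|\chi|^2.$$
The stated expansion retains the terms with $j\le3$ in the first sum and $j\le2$ in the second. Both $|\chi|^2$ and the omitted terms are $O(\xi^8|w|^2p^2/N^2)$. Fourier inversion now proves the lemma, because
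$$\int_0^\infty|w|^2(1+4u^2)^{-p/8}\,\frac{du}u=\frac4p.\qquad∎$$

Put $F_b(t)=\mathrm EF(t+\sqrt b\,Z_0)$, with $Z_0$ standard normal. Then $F_0=F$ and $\partial_bF_b=F_b''/2$.

**Lemma 4.** *Let $0\le b\le C/N$. Then $|F_b^{(r)}|\le Cp^{r/2}$ for each fixed $r$, and $F_b'(t)\ge a\sqrt p$ for $|t|\le C/\sqrt p$. At the point $t=q(b)$,*
$$F_b=1-\alpha+O(\eta^2),\qquad \frac{F_b'''}{F_b'}=(z^2-1)\frac p{2\lambda}+O(\sqrt p),$$
$$\frac{F_b''}{F_b'}=-\frac{x-p}2+O\Big(\frac{p^{3/2}}N\Big),\qquad q'(b)\frac{F_b''}{F_b'}=-\frac{z^2}2\,\frac p{2\lambda}+O(\sqrt p).$$

*Proof.* Treat $p\ge1$ as real and put $s=\sqrt{2/p}$. The density of $s^{-1}\log(\chi^2_p/p)$ is proportional to $e^{-\phi(y,s)}$, where
$$\phi(y,s)=\frac{e^{sy}-1-sy}{s^2}=y^2\int_0^1(1-r)e^{rsy}\,dr.$$
For $0\le s\le\sqrt2$ we have $\phi\ge a|y|-C$, and each derivative of $\phi$ is bounded by a polynomial in $|y|$ and $\phi$. The density is therefore smooth in $(y,s)$ up to $s=0$, with exponentially decaying derivatives.

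Let $\mathcal F(y,\lambda,s)$ be the distribution function after adding an independent $\mathcal N(0,\lambda-1)$ variable. It is smooth for $\lambda\ge1$ and $0\le s\le\sqrt2$, and its $y$-derivative is positive. Its quantile $y_0(s)=s^{-1}\log(x/p)$ at $\lambda=1$ is smooth, and $F_b(t)=\mathcal F(y_0+t/s,\lambda,s)$. Since $(\lambda,s)$ ranges over a compact rectangle, the first two claims follow.

The function $y_1(\lambda,s)=y_0+q(b)/s$ is also smooth, because $x/p=e^{sy_0}$. From $\phi=y^2/2+sy^3/6+O(s^2)$ we obtain, with $u=y/\sqrt\lambda$,
$$\mathcal F=\Phi(u)+s\Phi'(u)\Big\{\frac1{2\sqrt\lambda}+\frac{u^2-1}{6\lambda^{3/2}}\Big\}+O(s^2).$$
Taking $\lambda=1$ gives $y_0=z-s(z^2+2)/6+O(s^2)$. The definition of $q$ then gives
$$y_1=z\sqrt\lambda-s\Big(\frac12+\frac{z^2-1}{6\lambda}\Big)+O(s^2).$$
So $\mathcal F(y_1,\lambda,s)-(1-\alpha)$ vanishes to second order on the edge $s=0$. It also vanishes to second order on the edge $\lambda=1$, since $q'(0)=(x-p)/4$ and $F''(0)=-(x-p)F'(0)/2$. By Taylor's formula in both variables, it is $O\{s^2(\lambda-1)^2\}=O(\eta^2)$.

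Finally, $sF_b''/F_b'$, $s^2F_b'''/F_b'$ and $sq'(b)$, with the ratios evaluated at $q(b)$, are smooth in $(\lambda,s)$. At $s=0$ they equal $-z/\sqrt\lambda$, $(z^2-1)/\lambda$ and $z/(2\sqrt\lambda)$. At $\lambda=1$ the first equals $-s(x-p)/2$. This gives the remaining claims. ∎

### A.4. The null rejection probability

Fix a real $\omega\in\Omega^{\rho_2}$ and write $\hat\omega=\omega+h$. Define
$$\begin{aligned}\kappa&=-\log[p^{-1}\operatorname{tr}\{S(\omega+h)^{-1}S(\omega)\}],\\ I+H&=e^\kappa S(\omega+h)^{-1/2}S(\omega)S(\omega+h)^{-1/2},\\ \delta&=-e^{\kappa/2}S(\omega+h)^{-1/2}\{D(\omega+h)-D(\omega)\}A(\omega)^{1/2}\varepsilon.\end{aligned}\tag{A.9}$$
Given $\varepsilon$, we have $e^\kappa W(\hat\omega)=|y|^2$ with $y\sim\mathcal N_p(\delta,I+H)$. The test accepts when $|y|^2\le xe^t$, where $t=c(\omega+h)+\kappa$. On $\mathcal E$, Lemma 3 applies.

Write $O_*(r)$ for a quantity bounded by $Cr\xi^C$ on $\mathcal E$. Every term retained below has bounded moments, so including or omitting $1_{\mathcal E}$ changes its expectation by $O(e^{-aN})$.

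As functions of $h$ on a fixed complex ball, $\kappa$, $H$ and $\delta/(\sqrt p\,\xi)$ are holomorphic and bounded. By (A.1), at $h=0$,
$$\nabla\kappa=g,\qquad \nabla^2\kappa=\{p^{-1}\operatorname{tr}(Q\Sigma_{ij})\}-2R-2B+gg^\top.$$
Also, the quadratic term of $\operatorname{tr}H^2$ is $p\,h^\top R_0h$. That of $|\delta|^2$ is $p\,h^\top\tilde Bh$, where $\mathrm E\tilde B=B$. The Taylor coefficients of $|\delta|^2/p$ and $\delta^\top H\delta/p$ are quadratic forms in $\varepsilon$ whose matrices have rank $O(p)$ and norm $O(1/p)$. They are therefore admissible as $m$ in Lemma 2(b).

By Lemma 1 and (A.4), $t=c+t_1+t_2+t_3+O_*(\eta/N)$, where $c=c(\omega)$,
$$t_1=(g+\nabla c)^\top h_1,\qquad t_2=g^\top h_2+\tfrac12h_1^\top\nabla^2\kappa\,h_1,$$
and $N^{3/2}t_3$ is a homogeneous cubic in standard forms with bounded coefficients. By (A.8) and Lemma 4, $\Delta_j^{(r)}=O(p^{(r-j)/2})$. Expanding the formula of Lemma 3 about $c+t_1$, we find that the conditional acceptance probability is
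$$F+t_2F'-h_1^\top\tilde Bh_1F'+\frac{h_1^\top R_0h_1}{p+2}(F''+F')+\mathcal R+O_*(\eta^2),\tag{A.10}$$
with $F$ and its derivatives evaluated at $c+t_1$. Here $\mathcal R$ collects $t_3F'$ and the terms of degree three from $|\delta|^2$, $\operatorname{tr}H^2$, $\delta^\top H\delta$ and $\operatorname{tr}H^3$. It is a sum of a bounded number of terms $\eta N^{-1/2}m\pi_3(\zeta)\varphi(t_1)$. Hence $\mathrm E\mathcal R=O(\eta^2)$ by Lemma 2(b).

Consider the first term of (A.10). By (A.2)–(A.4),
$$\operatorname{var}t_1=b+2q'(b)v^\top\nabla b+O(N^{-2})=b+O(\eta/N),\qquad \mathrm Et_1^3=k+O(\eta/N^2).$$
Lemma 2(a), Lemma 4 and $\partial_bF_b=F_b''/2$ give
$$\mathrm EF(c+t_1)=F_b(c)+q'(b)(v^\top\nabla b)F_b''(c)+\tfrac16kF_b'''(c)+O(\eta^2).\tag{A.11}$$
By (A.1), $\partial_ig_j=p^{-1}\operatorname{tr}(Q\Sigma_{ij})-R_{ij}-2B_{ij}$. Differentiating $b=g^\top J^{-1}g$ therefore gives
$$v^\top\nabla b=2v^\top(M-R-2B)v+k.\tag{A.12}$$

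The next three terms of (A.10) are sums of terms $\eta m\pi_2(\zeta)\varphi(t_1)$. By Lemma 2(b), with error $O(\eta^2)$ we may replace $\tilde B$ by $B$ and the standard forms by normal variables. Then $h_1$ becomes $h^\circ\sim\mathcal N(0,J^{-1})$, and the $\vartheta_{ri}$ become centred and independent of $h^\circ$. By Lemma 1(iv), the conditional mean of $t_2$ given $h^\circ$ becomes
$$\tfrac12h^{\circ\top}(M-2R-2B+gg^\top)h^\circ.$$
In these terms we may also replace $t_1$ by $g^\top h^\circ$, at a cost of $O(\eta\cdot\sqrt p\,\eta N^{-1/2})=O(\eta^2)$. Their total expectation is thus
$$\mathrm E\Big\{-h^{\circ\top}M_1h^\circ F'(c+g^\top h^\circ)+\frac{h^{\circ\top}R_0h^\circ}{p+2}F''(c+g^\top h^\circ)\Big\}+O(\eta^2),$$
where
$$M_1=2B+R-\tfrac12M-\tfrac12gg^\top-\frac{R_0}{p+2}.$$
For any matrix $M'$, integration by parts gives
$$\mathrm E\{h^{\circ\top}M'h^\circ F^{(r)}(c+g^\top h^\circ)\}=\operatorname{tr}(J^{-1}M')F_b^{(r)}(c)+v^\top M'v\,F_b^{(r+2)}(c).$$
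The resulting term $v^\top R_0v\,F_b^{(4)}/(p+2)$ is $O(\eta^2)$.

Add (A.11) and expand about $q=q(b)$, using $c-q=O(N^{-1})$. By Lemma 4 and (A.3),
$$\begin{aligned}\Pr(W^*\le x)=1-\alpha+F_b'(q)\Big[&c-q-\operatorname{tr}(J^{-1}M_1)-\frac{x-p}{2(p+2)}\operatorname{tr}(J^{-1}R_0)\\&-\frac p{2\lambda}\Big\{\frac{z^2}2v^\top\nabla b+(z^2-1)\Big(v^\top M_1v-\frac k6\Big)\Big\}\Big]+O(\eta^2).\end{aligned}$$
After substituting (1) and (A.12), the square bracket reduces to
$$\frac{p(z^2-1)\,v^\top R_0v}{2\lambda(p+2)}=O(N^{-2}).$$
Since $F_b'=O(\sqrt p)$, this proves Theorem 1, in fact for all real $\omega\in\Omega^{\rho_2}$. ∎

## Appendix B. Proof of Theorem 2

We may assume $l\le a\sqrt N$ with $a$ small. Otherwise $j\ge2\log N$, and the right side of (3) is at least one when $C$ is large. The proof shows that a holomorphic version of (2) is a contraction, and then compares that version with (2).

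### B.1. The conditional acceptance probability

For real $u$ and $\omega\in\Theta$, let
$$\Pi(u,\omega)=\Pr\nolimits_\omega\{W^*\le xe^{u/\sqrt p}\mid\varepsilon\}.$$
Primes denote derivatives in $u$. With the notation of (A.9), put $\delta_0=e^{-t/2}\delta$ and $\Upsilon=e^t(I+H)^{-1}$. Then $\Pi$ is the mass of the fixed ball $\{|y|^2\le x\}$ under the normal law with mean $e^{-u/(2\sqrt p)}\delta_0$ and precision matrix $e^{u/\sqrt p}\Upsilon$.

The Fisher information for $u$ in this family is $1/2+\delta_0^\top\Upsilon\delta_0/(4p)$, which is at most $C\xi^2$ by Lemma 1(ii). By the Cauchy–Schwarz inequality, for every $\varepsilon$,
$$0<\Pi'(u,\omega)\le C\xi.\tag{B.1}$$
In particular, $f=\sqrt p\,\mathrm E\Pi'(0,\cdot)$ is finite and positive. In terms of $u_i=\sqrt p(c_i-c)$, recursion (2) reads
$$u_0=0,\qquad u_{i+1}(\omega)=u_i(\omega)+\frac{1-\alpha-\mathrm E\Pi(u_i(\hat\omega),\omega)}{\mathrm E\Pi'(0,\omega)}.\tag{B.2}$$

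On $\mathcal E$, Lemma 1 extends $\Upsilon$ and $\delta_0$ holomorphically to $\Omega^{\rho_2}$. The two bounds in Lemma 1(ii), with (A.4), give
$$\|\Upsilon-I\|\le\tfrac18,\qquad \|\Upsilon-I\|_F+|\delta_0|\le C\min\{\xi,\ \xi^2\sqrt{p/N}\}.\tag{B.3}$$
Both are real at real $\omega$. For small $r_0$, Cauchy's inequality therefore gives $\|\operatorname{Im}\Upsilon\|_F+|\operatorname{Im}\delta_0|\le Cr_0\xi$ on $\Omega^{r_0}$.

Consider the normal density formula with a complex symmetric precision matrix $\Upsilon_1+i\Upsilon_2$ within $1/2$ of $I$ in operator norm, and complex mean $\delta_1+i\delta_2$. Completing the square shows that the integral of its modulus over $\mathbb R^p$ is
$$\det\{I+(\Upsilon_1^{-1/2}\Upsilon_2\Upsilon_1^{-1/2})^2\}^{1/4}\exp\{\tfrac12\delta_2^\top(\Upsilon_1+\Upsilon_2\Upsilon_1^{-1}\Upsilon_2)\delta_2\}.$$
This is at most $\exp\{C(\|\Upsilon_2\|_F^2+|\delta_2|^2)\}$, with $C$ independent of $p$.

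Regard the mass of the ball as a holomorphic function of $(\Upsilon,\delta_0,u)$, using the Frobenius norm for $\Upsilon$. If $r_0$ is a small enough constant and $\omega\in\Omega^{r_0}$, its modulus is at most
$$\mathcal X=\exp(a_0\xi^2/2)$$
on the $r_0$-neighbourhood of the segment from $(I,0,0)$ to $(\Upsilon,\delta_0,0)$. Cauchy's inequality and (B.3) now give, for $|u|\le r_0/2$,
$$|\Pi|+|\Pi'|+|\Pi''|\le C\mathcal X,\qquad \Pi'(0,\omega)=F'(0)/\sqrt p+O(\mathcal X\xi^2\sqrt{p/N}).\tag{B.4}$$
By Lemma 1, $\mathrm E(1_{\mathcal E}\mathcal X\xi^r)$ is bounded for each fixed $r$, and $\mathrm E(1_{\mathcal E}h)=O(N^{-1})$. Hence, on $\Omega^{r_0}$,
$$\mathrm E\{1_{\mathcal E}\Pi'(0,\omega)h(\omega)\}=O(\eta).\tag{B.5}$$

Let $\tilde f=\mathrm E\{1_{\mathcal E}\Pi'(0,\cdot)\}$, a bounded holomorphic function. Take $\omega$ real and consider the event $\mathcal E\cap\{\xi\le C\}$, which has probability at least $1/2$. There Lemma 3 gives $\Pi(u,\omega)=F(t+u/\sqrt p)+O(\eta)$, with $t=O(N^{-1/2})$. Taking the difference quotient between $0$ and $\sqrt\eta$, and using (B.4) and Lemma 4, we get $\Pi'(0,\omega)\ge a$. Thus $\tilde f\ge a$ at real points, and $|\tilde f|\ge a$ on $\Omega^{r_1}$ for a constant $r_1\le r_0$.

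The function $1-\alpha-\mathrm E\{1_{\mathcal E}\Pi(0,\cdot)\}$ is holomorphic and bounded on $\Omega^{r_1}$. By Appendix A it is $O(\eta^2)$ at real points. We use the following case of the two-constants theorem (Ransford, 1995): if a holomorphic function has modulus at most $1$ on the disc of radius $r_2$ about zero, and at most $\epsilon\le1$ on the real diameter, then its modulus at $iy$, $0\le y<r_2$, is at most
$$\epsilon^{1-(4/\pi)\arctan(y/r_2)}\le\epsilon^{1-2y/r_2}.$$
Apply this with $r_2=r_1/2$ on the complex line through $\operatorname{Re}\omega$ in the direction $\operatorname{Im}\omega$. With $r=r_1j/(8l)$, we obtain
$$\sup_{\Omega^r}|1-\alpha-\mathrm E\{1_{\mathcal E}\Pi(0,\omega)\}|\le C\eta^{2-j/l}\le C\min(\eta,e^j\eta^2),\tag{B.6}$$
where the last step uses $\eta\ge1/N$.

### B.2. A contraction

Put $r'=r/(2j+3)$, so that $a/l\le r'\le C/l$. For integers $s\le2j+2$, let $\Omega_s=\Omega^{r-sr'}$. Define the positive integer
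$$\iota=\lceil2C_1\xi/(r'\sqrt N)\rceil,$$
which does not depend on $\omega$. On $\mathcal E$ we have $|h|\le\iota r'/2$. So if $s\ge0$ and $\omega\in\Omega_s$, then $\omega+h\in\Omega_{s-\iota}$.

Consider families $w=(w_s)_{0\le s\le2j+2}$, where $w_s$ is bounded and holomorphic on $\Omega_s$ and real at real points. Set $w_s=0$ for $s<0$, and let $\|w\|=\max_s\sup_{\Omega_s}|w_s|$. For $\|w\|\le r_0/2$, define another such family by
$$(\mathcal Tw)_s(\omega)=w_{s-1}(\omega)+\frac{1-\alpha-\mathrm E\{1_{\mathcal E}\Pi(w_{s-\iota}(\omega+h),\omega)\}}{\tilde f(\omega)}.\tag{B.7}$$
By (B.6), $\|\mathcal T0\|\le C\min(\eta,e^j\eta^2)$.

Let $w$ and $\tilde w$ have norms at most $2\|\mathcal T0\|$, and put $\bar w=w-\tilde w$. By (B.4),
$$\tilde f(\omega)\,(\mathcal Tw-\mathcal T\tilde w)_s(\omega)=\mathrm E[1_{\mathcal E}\Pi'(0,\omega)\{\bar w_{s-1}(\omega)-\bar w_{s-\iota}(\omega+h)\}]+O(\eta\|\bar w\|).$$
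On $\Omega_s$, Cauchy's inequality gives $|\nabla\bar w_{s-1}|\le\|\bar w\|/r'$. Moreover,
$$\bar w_{s-\iota}(\omega+h)-\bar w_{s-1}(\omega)=\nabla\bar w_{s-1}(\omega)^\top h+O\Big(\frac{\|\bar w\|\xi^2}{Nr'^2}\Big).$$
If $\iota=1$, this is Taylor's formula on the ball of radius $r'$. If $\iota\ge2$, then $\xi\ge ar'\sqrt N$, and the remainder dominates each of the other terms. By (B.5), therefore,
$$\|\mathcal Tw-\mathcal T\tilde w\|\le\vartheta\|w-\tilde w\|,\qquad \vartheta=C(l\eta+l^2/N).$$
Since $l\le a\sqrt N$, we have $\vartheta\le1/2$. So $\mathcal T$ maps the ball of radius $2\|\mathcal T0\|$ into itself, and the iterates $w^{(i)}=\mathcal T^i0$ satisfy
$$\|w^{(i)}\|\le C\eta,\qquad \|w^{(j+1)}-w^{(j)}\|\le C(e\vartheta)^j\eta^2.\tag{B.8}$$

### B.3. Comparison with the recursion

For $0\le s\le2j+2$, let $\epsilon_i(s)$ be the supremum of $\min\{1,|u_i-w_s^{(i)}|\}$ over the real points of $\Omega_s$. Put $\epsilon_i(s)=1$ for $s<0$. At real points, (B.1) gives $\mathrm E\Pi'(0,\cdot)-\tilde f=O(e^{-aN})$. Comparing (B.2) with (B.7), and using (B.1) and $0\le\Pi\le1$, we obtain
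$$\epsilon_{i+1}(s)\le\epsilon_i(s-1)+C\,\mathrm E\{1_{\mathcal E}\,\xi\,\epsilon_i(s-\iota)\}+Ce^{-aN}.$$

Let $\tau=a_3Nr'^2$. If the constant $a_3$ is small enough, then
$$\tau(\iota-1)\le\tau(\iota-1)^2\le a_0\xi^2/2,\qquad e^{-aN}\le e^{-\tau(2j+2)}.$$
In particular, $\mathrm E\{1_{\mathcal E}\xi e^{\tau(\iota-1)}\}\le C$. Since $\epsilon_0(s)=0$ for $s\ge0$, induction on $i$ gives
$$\epsilon_i(s)\le C_2^{\,i}e^{-\tau(s-i)}\qquad(s\le2j+2)$$
for a constant $C_2\ge1$.

We have $e^{-\tau/2}\le Cl^2/N$. Also, $l\le(j+1)\log N$ and $l\le\sqrt N$ imply $\tau(j+1)\ge a\sqrt N/\log N$, so $e^{-\tau(j+1)/2}\le N^{-2}\le\eta^2$. Thus, for $i=j$ and $i=j+1$,
$$\epsilon_i(2j+2)\le(C_2e^{-\tau})^{j+1}\le\eta^2(Cl^2/N)^{j+1}\le\eta^2<1.\tag{B.9}$$
Now $\Omega\subset\Omega_{2j+2}$, and $|\alpha_j-\alpha|\le C|u_{j+1}-u_j|$ by (B.1) and (B.2). Hence (B.8) and (B.9) prove (3). They also give $|u_j|\le C\eta$ on $\Omega$, that is, $|c_j-c|\le C/N$. Finally, the expression in braces in (3) is at most $e^{-1}$ when $N$ is large and $j\le a\sqrt N$. ∎

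## Appendix C. Proof of Theorem 3

The law of $\hat\omega$ does not depend on $\beta$. Theorem 2, applied with $\rho/2$ in place of $\rho$, together with (A.4) and Lemma 1, gives
$$c_j(\hat\omega)=q(b)+O_P(N^{-1}).$$
Under the alternative, $\varepsilon'$ is replaced by $\varepsilon'+\mu$, where $|\mu|^2=\gamma$. By (A.9),
$$W(\hat\omega)^{1/2}=|\varepsilon'+\mu|\{1+O_P(N^{-1/2})\}+O_P(\sqrt{p/N}).\tag{C.1}$$
It suffices to consider sequences along which $p$ is constant or tends to infinity, $\lambda\to\lambda_0$, and $\gamma/\sqrt{2p}\to\gamma_0\in[0,\infty]$.

If $p$ is constant, then $\lambda_0=1$ and $q(b)\to0$, and the result follows from (C.1). If $p\to\infty$ and $\gamma_0=\infty$, then (C.1) gives $W(\hat\omega)^{1/2}-\sqrt p\to\infty$ in probability. The square root of the critical value is $\sqrt p+O_P(1)$, so both probabilities in the theorem tend to one.

Suppose finally that $p\to\infty$ and $\gamma_0<\infty$. Given $\varepsilon$, the variable $e^\kappa W(\hat\omega)$ is the sum of three terms: a quadratic form in $\varepsilon'$ with the eigenvalues of $I+H$, a linear term that is $o_P(\sqrt p)$, and a constant $\gamma+o_P(\sqrt p)$. Since $\operatorname{tr}H=0$ and $\|H\|_F=O_P(1)$, the quadratic form is $|\varepsilon'|^2+O_P(1)$.

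The variable $\sqrt{p/2}\,\kappa$ is independent of $\varepsilon'$. By Lemmas 1 and 2(a), it converges in law to $\mathcal N(0,\lambda_0-1)$. Therefore
$$\sqrt{p/2}\,\log\{W(\hat\omega)/p\}\to\mathcal N(\gamma_0,\lambda_0).$$
On the same scale, the critical value tends to $z+z(\sqrt{\lambda_0}-1)=z\sqrt{\lambda_0}$. The power thus tends to $\Phi(\gamma_0/\sqrt{\lambda_0}-z)$, which is also the limit of $\Pr\{\chi_p^2(\gamma/\sqrt\lambda)>x\}$. ∎

## References

Anatolyev, S. (2012). Inference in regression models with many regressors. *Journal of Econometrics* 170, 368–382.

Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236; arXiv:2003.07320.

Barndorff-Nielsen, O. E. and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. *Biometrika* 75, 374–378.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *Journal of the American Statistical Association* 83, 687–697.

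Bradic, J., Claeskens, G. and Gueuning, T. (2020). Fixed effects testing in high-dimensional linear mixed models. *Journal of the American Statistical Association* 115, 1835–1850.

Calhoun, G. (2011). Hypothesis testing in linear regression when $k/n$ is large. *Journal of Econometrics* 165, 163–174.

Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *Journal of the Royal Statistical Society B* 49, 1–39.

Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108, 741–748.

James, G. S. (1951). The comparison of several groups of observations when the ratios of the population variances are unknown. *Biometrika* 38, 324–329.

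Kenward, M. G. and Roger, J. H. (1997). Small sample inference for fixed effects from restricted maximum likelihood. *Biometrics* 53, 983–997.

Kenward, M. G. and Roger, J. H. (2009). An improved approximation to the precision of fixed effects from restricted maximum likelihood. *Computational Statistics and Data Analysis* 53, 2583–2595.

Kojima, M. and Kubokawa, T. (2013). Bartlett-type adjustments for hypothesis testing in linear models with general error covariance matrices. *Journal of Multivariate Analysis* 122, 162–174.

Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Annals of Statistics* 49, 2577–2610.

Melo, T. F. N., Ferrari, S. L. P. and Cribari-Neto, F. (2009). Improved testing inference in mixed linear models. *Computational Statistics and Data Analysis* 53, 2573–2582; arXiv:0806.3769.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

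Rothenberg, T. J. (1984). Hypothesis testing in linear models when the error covariance matrix is nonscalar. *Econometrica* 52, 827–842.

Schäfer, F. (2024). Möbius inversion and the iterated bootstrap. arXiv:2408.05826.

Welch, B. L. (1947). The generalization of 'Student's' problem when several different population variances are involved. *Biometrika* 34, 28–35.

Zucker, D. M., Lieberman, O. and Manor, O. (2000). Improved small sample inference in the mixed linear model: Bartlett correction and adjusted likelihood. *Journal of the Royal Statistical Society B* 62, 827–838.
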